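\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,times}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\di}{\mathrm d}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\Hel}{\mathsf H}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\BbB}{\mathrm{BbB}}
\newcommand{\Mi}{\mathrm{Mi}}
\newcommand{\one}{\mathbf 1}

\title{Law of Large Numbers in Total Variation for Bayesian two-layer Neural Networks trained with Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Bayesian two-layer network with $N$ neurons, trained by variational inference with the idealized, the \emph{Bayes-by-Backprop} or the \emph{Minimal-VI} stochastic gradient descent. Descours et al.\ (2023) proved a law of large numbers common to the three schemes. At a given time, it says that a fixed number of neurons converge weakly to independent copies of the mean-field limit. For a smooth initial density, we prove that this convergence holds in total variation for any $k=o(N)$ neurons, at the rate $k/N$. No diffusion is added to the dynamics. We also show that the whole trained network is contiguous to an i.i.d.\ sample, which extends the law of large numbers to every integrable test function. Finally, the \emph{Bayes-by-Backprop} and idealized schemes produce the same law for all $N$ neurons jointly, up to $O(N^{-1/2})$ in total variation, whereas \emph{Minimal-VI} does not. Matching lower bounds show that these rates are optimal.
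\end{abstract}

\section{Introduction}

A Bayesian neural network (BNN) describes its uncertainty by a probability distribution on its weights. Variational inference (VI) fits this distribution within a parametric family, by running a stochastic gradient descent (SGD) on an evidence lower bound (ELBO). The gradient contains Gaussian integrals. They may be computed exactly, which gives the idealized scheme. They may be sampled separately for each neuron, which gives \emph{Bayes-by-Backprop} \cite{blundell}. They may also be sampled once for the whole layer, which gives the \emph{Minimal-VI} scheme of Descours, Huix, Guillin, Michel, Moulines and Nectoux \cite{lln}.

The main result of \cite{lln} is a law of large numbers (LLN): for the three schemes, the empirical distribution of the $N$ neurons converges to the same deterministic curve $(\bar\mu_t)_{t\ge0}$. At a given time $t$, such a LLN is equivalent to propagation of chaos \cite[Proposition 2.2]{sznitman}, that is, to the weak convergence of the law of $k$ neurons to $\bar\mu_t^{\otimes k}$ for each fixed $k$. This leaves two questions open. How large a part of the trained network behaves like an i.i.d.\ sample, when arbitrary statistics are allowed? And can one tell from a trained network which scheme produced it?

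We answer both questions. We keep the algorithms and the assumptions of \cite{lln}, and add one hypothesis: the initial distribution has a sufficiently smooth density. Our contributions are as follows.
\begin{itemize}
\item For each scheme and all $1\le k\le N$, the law of $k$ neurons is within $Ck/N$ of $\bar\mu_t^{\otimes k}$ in Hellinger distance, hence in total variation (Theorem~\ref{th.chaos}).
\item Any property which holds with probability tending to one for $N$ independent draws from $\bar\mu_t$ also does so for the $N$ trained neurons (Theorem~\ref{th.transfer}). Thus the LLN requires no regularity of the test function.
\item The laws of $k$ neurons under the idealized and \emph{Bayes-by-Backprop} schemes are within $C\sqrt k/N$ of each other (Theorem~\ref{th.bbb}). This tends to zero even for $k=N$, and even when the training data are observed.
\item The rates $k/N$ and $\sqrt k/N$ cannot be improved. Under a mild condition, \emph{Minimal-VI} can be told apart from the other two schemes exactly when a positive fraction of the neurons is observed (Theorem~\ref{th.lower}).
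\end{itemize}
As in \cite{lln}, the time horizon is fixed. Our statements concern the network at a given training time, with constants uniform over the horizon.

Section~\ref{sec.setting} describes the model. Section~\ref{sec.tv} states the LLN in total variation. Sections~\ref{sec.bbb} and~\ref{sec.lower} compare the schemes and give the lower bounds. All proofs are in the appendices.

\paragraph{Related works.}
For the present model, the LLN of \cite{lln} was refined in \cite{clt} by a central limit theorem in a negative Sobolev space. That work shows that smooth linear statistics have the same limiting fluctuations under the idealized and \emph{Bayes-by-Backprop} schemes, and that \emph{Minimal-VI} is driven by a larger noise. For non-Bayesian networks, quantitative bounds on finite horizons are given in \cite{mei,debortoli}. Bounds uniform in time are proved in \cite{gns} under a contraction condition and in \cite{gb} under a decay condition on the loss. These works control regular observables or transport distances, which do not control total variation.

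Chaos for $k=o(N)$ particles was studied in \cite{baz}. The relative entropy method of \cite{jw} bounds the entropy of the full system, allows a vanishing diffusion, and yields the rate $\sqrt{k/N}$ in total variation. Theorem~\ref{th.transfer} is in the spirit of these works. The rate $k/N$, familiar from finite de Finetti theorems \cite{df}, was obtained by Lacker \cite{lacker} for particles driven by independent non-degenerate Brownian motions. That noise is essential to his argument, and it is absent here: the limit dynamics is a pure transport, and the SGD noise is small, possibly degenerate, and partly or wholly common to all neurons. For smooth dynamics without diffusion, sharp correlation estimates in weak norms were obtained in \cite{duerinckx}.

Our proofs borrow several ideas. These are the synchronous coupling of \cite{sznitman,mei}, the sensitivity to one initial condition as in \cite{duerinckx}, the use of a backward equation for the weak error as in \cite{cst}, the cancellation in Ramer's change of variables formula \cite{ramer}, and the counting of factors orthogonal to a reference state used for Bose gases \cite{pickl}.

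\section{Variational inference in BNN: setting and SGD schemes}\label{sec.setting}

\subsection{The variational model}
The network is $x\mapsto\frac1N\sum_{i=1}^Ns(w^i,x)$, with $w^i\in\R^d$. Set $D=d+1$. Under the variational distribution the $w^i$ are independent with laws $q_{\theta^i}$, where
\[
q_\theta=\mathcal N(m,g(\rho)^2I_d),\qquad \theta=(m,\rho)\in\R^D,\qquad g(\rho)=\log(1+e^\rho).
\]
The Kullback--Leibler divergence from $q_\theta$ to the prior $\mathcal N(m_0,\sigma_0^2I_d)$ is
\[
K(\theta)=\frac{|m-m_0|^2+d\,g(\rho)^2}{2\sigma_0^2}-d\log\frac{g(\rho)}{\sigma_0}-\frac d2 .
\]
Following \cite{huix,lln}, the negative ELBO is the expected square loss plus $\frac1N\sum_iK(\theta^i)$. One writes $q_\theta$ as the image of a fixed law $\gamma$ under a map $\Psi_\theta$. The \emph{standard reparametrization} is $\gamma=\mathcal N(0,I_d)$ and $\Psi_\theta(z)=m+g(\rho)z$. We write $\langle f,\mu\rangle=\int f\di\mu$ and set
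\[
\phi(\theta,z,x)=s(\Psi_\theta(z),x),\qquad \Phi(\theta,x)=\langle\phi(\theta,\cdot,x),\gamma\rangle .
\]

\subsection{The three SGD schemes}
Fix a learning rate $\eta>0$ and let $(x_n,y_n)_{n\ge0}$ be the data. The three algorithms of \cite{lln} have the common form
\begin{equation}\label{eq.sgd}
\theta^i_{n+1}=\theta^i_n-\frac\eta N\nabla K(\theta^i_n)+\frac1{N^2}\sum_{j=1}^NG^{ij}_n(\theta^i_n,\theta^j_n),\qquad 1\le i\le N.
\end{equation}
To define the kernels, put
\begin{align*}
\Gamma_n(\theta,\theta';z,z')&=-\eta\,(\phi(\theta',z',x_n)-y_n)\nabla_\theta\phi(\theta,z,x_n),\\
G_n(\theta,\theta')&=-\eta\,(\Phi(\theta',x_n)-y_n)\nabla_\theta\Phi(\theta,x_n).
\end{align*}

\noindent\textbf{Idealized SGD} ($\Id$). Here $G^{ij}_n=G_n$ for $i\ne j$, and $G^{ii}_n=\int\Gamma_n(\cdot,\cdot;z,z)\gamma(\di z)$.

\smallskip\noindent\textbf{\emph{Bayes-by-Backprop} SGD} ($\BbB$). Here $G^{ij}_n=\frac1B\sum_{\ell=1}^B\Gamma_n(\cdot,\cdot;\mathsf Z^{i,\ell}_n,\mathsf Z^{j,\ell}_n)$, with $B\ge1$ fixed.

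\smallskip\noindent\textbf{\emph{Minimal-VI} SGD} ($\Mi$). Here $G^{ij}_n=\Gamma_n(\cdot,\cdot;\mathsf Z^2_n,\mathsf Z^1_n)$.

\section{Law of large numbers in total variation}\label{sec.tv}

\textbf{Assumptions and notations.} The following are the assumptions of \cite{lln}, with the independence conditions gathered in \textbf{A5}.
\begin{enumerate}
\item[\textbf{A1.}] $q_\theta=\Psi_\theta\#\gamma$, each $\Psi_\theta$ is a $\mathcal C^1$-diffeomorphism, and $\theta\mapsto\Psi_\theta(z)$ is smooth. For $|\alpha|\ge1$ one has $|\partial^\alpha_\theta\Psi_\theta(z)|\le C_\alpha\mathfrak b(z)$, where $\mathfrak b$ has finite moments of all orders under $\gamma$.
\item[\textbf{A2.}] The data are i.i.d.\ with a law $\pi$ on a compact set $\mathsf X\times\mathsf Y$.
\item[\textbf{A3.}] The function $s$ is smooth, and is bounded together with each of its derivatives.
\item[\textbf{A4.}] The $\theta^i_0$ are i.i.d.\ with a compactly supported law $\mu_0$.
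\item[\textbf{A5.}] The variables $\mathsf Z$ are i.i.d.\ with law $\gamma$. They, the data and the initial parameters are independent.
\end{enumerate}
Let $\bar G=\E G_0$ and $\mu^N_t=\frac1N\sum_i\delta_{\theta^i_{\lfloor Nt\rfloor}}$. It is proved in \cite{lln} that, for the three schemes, $\mu^N$ converges in probability to the same deterministic curve $\bar\mu$. Moreover $\bar\mu_t=X_t\#\mu_0$, where $X_t$ is the flow of the vector field
\[
b_t(\theta)=-\eta\nabla K(\theta)+\langle\bar G(\theta,\cdot),\bar\mu_t\rangle .
\]

A statement in total variation needs some regularity of $\mu_0$: if $\mu_0$ is a Dirac mass, so is $\bar\mu_t$. We assume the following.
\begin{enumerate}
\item[\textbf{R.}] The law $\mu_0$ has a density $p_0$ such that $p_0^{1/4}\in\mathcal C^2(\R^D)$.
\end{enumerate}
For example, \textbf{R} holds when $p_0$ is proportional to $(1-|\theta|^2)_+^a$ with $a>8$. The densities satisfying \textbf{A4} and \textbf{R} are dense in $L^1$ among all probability densities.

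We denote by $\mathsf P^{N,k}_t$ the law of $(\theta^1_{\lfloor Nt\rfloor},\dots,\theta^k_{\lfloor Nt\rfloor})$, and add the name of the scheme as a subscript when needed. The total variation and Hellinger distances are given by
\[
\TV(P,Q)=\sup_A|P(A)-Q(A)|,\qquad \Hel(P,Q)^2=\int\big(\sqrt{\di P}-\sqrt{\di Q}\big)^2 .
\]
They satisfy $\TV\le\Hel\le\sqrt2$. We do not use the relative entropy, which is infinite as soon as a neuron can leave the compact support of $\bar\mu_t$.

\medskip\noindent\textbf{Main result.}

\begin{theorem}\label{th.chaos}
Assume {\rm\textbf{A1}--\textbf{A5}} and {\rm\textbf{R}}, and let $T>0$. There exists $C>0$ such that, for each of the three schemes, all $1\le k\le N$ and all $t\in[0,T]$,
\[
\TV\big(\mathsf P^{N,k}_t,\bar\mu_t^{\otimes k}\big)\le\Hel\big(\mathsf P^{N,k}_t,\bar\mu_t^{\otimes k}\big)\le C\,\frac kN .
\]
\end{theorem}

For $k=N$ the distance need not vanish, but the following holds.

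\begin{theorem}\label{th.transfer}
Under the same assumptions, there exists $C>0$ such that, for each of the three schemes, all $N\ge1$, all $t\in[0,T]$ and all Borel sets $A\subset(\R^D)^N$,
\[
\mathsf P^{N,N}_t(A)\le\frac{C}{\log\big(1/\bar\mu_t^{\otimes N}(A)\big)}+\frac CN .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app.A}. Let us describe the argument for Theorem~\ref{th.chaos}. We freeze the data, the variables $\mathsf Z$ and the initial values of the other $N-k$ neurons. Training is then a diffeomorphism acting on the initial values of the first $k$ neurons. We show that it is close to a product map, which moves each neuron by the mean-field flow and by a random displacement of size $N^{-1/2}$ (Section~\ref{sec.prelim}). The remainder and its Jacobian matrix have Euclidean norm $O(k/N)$, and a change of variables converts this into a Hellinger bound (Lemma~\ref{le.ramer}). The displacements themselves cost $\sqrt{k/N}$ as long as the environment is frozen. However, they are centered, and averaging over the environment reduces their cost to $k/N$ (Lemma~\ref{le.mix}).

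\begin{corollary}\label{co}
Under the same assumptions, the following hold for each scheme and each $t\in[0,T]$.
\begin{enumerate}
\item For every Borel function $f$ with $|f|\le1$,
\[
\big|\E\langle f,\mu^N_t-\bar\mu_t\rangle\big|+\E\big[\langle f,\mu^N_t-\bar\mu_t\rangle^2\big]\le C/N .
\]
\item For every $\bar\mu_t$-integrable Borel function $f:\R^D\to\R$, $\langle f,\mu^N_t\rangle\to\langle f,\bar\mu_t\rangle$ in probability.
\item If Borel functions $F_N:(\R^D)^N\to\R$ tend to zero (resp.\ are bounded) in probability under $\bar\mu_t^{\otimes N}$, then they do so under $\mathsf P^{N,N}_t$.
\end{enumerate}
\end{corollary}
Item 1 is Theorem~\ref{th.chaos} with $k=1,2$. Item 3 follows from Theorem~\ref{th.transfer}, and it implies Item 2. By Item 3, the uniform laws of large numbers and the rates in probability known for i.i.d.\ samples carry over to $\mu^N_t$.

\section{\emph{Bayes-by-Backprop} is indistinguishable from the idealized SGD}\label{sec.bbb}

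The common limit found in \cite{lln} justifies the Monte Carlo approximation at the level of averages. We now justify it for the joint law of all the parameters. Let $\widetilde{\mathsf P}^{N,k}_t$ be the joint law of the data sequence and of $(\theta^1_{\lfloor Nt\rfloor},\dots,\theta^k_{\lfloor Nt\rfloor})$.

\begin{theorem}\label{th.bbb}
Assume {\rm\textbf{A1}--\textbf{A5}} and {\rm\textbf{R}}, and let $T>0$. There exists $C>0$ such that, for all $1\le k\le N$ and $t\in[0,T]$,
\[
\Hel\big(\widetilde{\mathsf P}^{N,k}_{t,\BbB},\widetilde{\mathsf P}^{N,k}_{t,\Id}\big)\le C\,\frac{\sqrt k}N .
\]
\end{theorem}

Thus a test which sees the whole training set and the whole trained network has an advantage $O(N^{-1/2})$ in deciding whether the integrals were computed exactly or from one sample per neuron. The proof is in Appendix~\ref{app.B}. We show that the Monte Carlo errors can be reproduced, up to a small remainder, by running the idealized scheme from perturbed initial values. Given the data, these perturbations are independent and centered, so each of them changes the initial law of its neuron by only $O(1/N)$.

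\section{The \emph{Minimal-VI} SGD and optimality of the rates}\label{sec.lower}

We say that the limit network \emph{does not interpolate} at time $t$ if, with positive $\pi$-probability, $s(\cdot,x)$ is not constant and $\langle\Phi(\cdot,x),\bar\mu_t\rangle\ne y$. \emph{Adding label noise of variance $\tau\ge0$} means replacing $y$ by $y\pm\sqrt\tau$, with an independent fair sign. This leaves $\bar G$ and $\bar\mu$ unchanged.

\begin{theorem}\label{th.lower}
Assume {\rm\textbf{A1}--\textbf{A5}} and {\rm\textbf{R}}, with the standard reparametrization, and let $t>0$. In each case below, there exist $c,k_0>0$ such that the inequality holds for all $k_0\le k\le N$.
\begin{enumerate}
\item If the limit network does not interpolate at time $t$, then $\TV(\mathsf P^{N,k}_{t,\Mi},\mathsf P^{N,k}_{t,\Id})\ge ck/N$.
\item Suppose that $s(\cdot,x)$ is non-constant with positive $\pi$-probability. Choose any of the three schemes and add label noise of variance $\tau$. Then, for all $\tau\ge0$ with at most one exception, $\TV(\mathsf P^{N,k}_t,\bar\mu_t^{\otimes k})\ge ck/N$.
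\item If the limit network does not interpolate at time $0$ and $t$ is small enough, then $\TV(\mathsf P^{N,k}_{t,\BbB},\mathsf P^{N,k}_{t,\Id})\ge c\sqrt k/N$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app.C}. Combined with Theorem~\ref{th.chaos}, Items 1 and 2 show that the distances they concern tend to zero if and only if $k=o(N)$. Item 1 rests on the excess noise of \emph{Minimal-VI} identified in \cite{clt}.

\section{Conclusion}
For a smooth initial density, the LLN of \cite{lln} holds in total variation for any $o(N)$ neurons, at the optimal rate $k/N$. At this level of precision the three schemes are no longer equivalent: sampling the Gaussian variables neuron by neuron leaves no asymptotic trace in the trained network, while sharing them leaves a trace of order $k/N$. We have not sought the weakest form of Assumption \textbf{R}, nor the dependence of the constants on $T$ and $d$.

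\appendix

\section{Proof of Theorems \ref{th.chaos} and \ref{th.transfer}}\label{app.A}

\subsection{Notation}
Fix $t\in[0,T]$ and set $n_t=\lfloor Nt\rfloor$. All steps $n$ satisfy $n\le n_t$, and $\nu_n=\frac1N\sum_i\delta_{\theta^i_n}$. The constants $c,C$ do not depend on $N,k,n,t$ or on the index of a neuron. The upper bounds are trivial for bounded $N$, so we take $N$ large. The \emph{noise} consists of the data and of the variables $\mathsf Z$. The $\sigma$-algebra $\mathcal F_n$ is generated by the initial parameters and the noise of the steps $0,\dots,n-1$. The \emph{environment} $\mathcal E_k$ is generated by all the noise and by $(\theta^j_0)_{j>k}$.

For random variables, $Y=O(\varepsilon)$ means that $\|Y\|_{L^q}\le C_q\varepsilon$ for \emph{every} finite $q$. Such bounds can be multiplied. Burkholder's inequality states that $\|\sum_md_m\|_{L^q}^2\le C_q\sum_m\|d_m\|_{L^q}^2$ for martingale differences and $q\ge2$. Hence
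\begin{equation}\label{eq.burk}
\text{a sum of $M$ martingale differences of size $O(\varepsilon)$ is $O(\varepsilon\sqrt M)$.}
\end{equation}
This covers sums of conditionally independent centered variables.

The derivatives of $K$ of order at least two are bounded. Indeed $g'$ and the ratios $g^{(j)}/g$ are bounded, and $g^{(j)}$ decays exponentially for $j\ge2$. So the derivatives of order at least one of $b_r$, $X_r$ and $X_r^{-1}$ are bounded, uniformly in $r\le T$. By \textbf{A1}--\textbf{A3} and \textbf{A5},
\begin{equation}\label{eq.beta}
\|G^{ij}_n\|_{\mathcal C^4}\le\beta^i_n\beta^j_n,\qquad\text{and}\qquad \E G^{ij}_n=\bar G\ \text{ for }i\ne j .
\end{equation}
Here $\beta^i_n=C(1+\sum\mathfrak b(\mathsf Z))^5\ge1$, where the sum is empty for $\Id$, runs over $(\mathsf Z^{i,\ell}_n)_\ell$ for $\BbB$, and runs over $\mathsf Z^1_n,\mathsf Z^2_n$ for $\Mi$. The vector $(\beta^i_n)_i$ is independent of $\mathcal F_n$, and $\beta^i_n=O(1)$.

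We use three standard facts about $\Hel^2$. It is jointly convex. It is subadditive over product measures. It does not increase under a measurable map, and so it is invariant under diffeomorphisms.

\subsection{Preliminary analysis of the training map}\label{sec.prelim}

\subsubsection{Dependence on the initial parameters}
We regard $\theta^i_n$ as a random smooth function of the initial parameters, and write $\partial_j$ for the derivative in $\theta^j_0$. Derivatives in the two arguments of a kernel are written $\mathrm D_1,\mathrm D_2$. The Jacobian matrix of step $n$ is $I+(\mathbf A_n+\mathbf B_n)/N$, where $\mathbf A_n$ is block diagonal and
\begin{equation}\label{eq.jac}
\mathbf A^i_n=-\eta\nabla^2K(\theta^i_n)+\frac1N\sum_l\mathrm D_1G^{il}_n(\theta^i_n,\theta^l_n),\qquad
\mathbf B^{il}_n=\frac1N\mathrm D_2G^{il}_n(\theta^i_n,\theta^l_n).
\end{equation}

\begin{lemma}\label{le.infl}
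One has $\partial_j\theta^i_n=O(\one_{i=j}+1/N)$. The same bound holds for the change in $\theta^i_n$ when $\theta^j_0$ is replaced by an independent copy.
\end{lemma}
\begin{proof}
Let $a^i_n$ be the $L^q$ norm of either quantity. By \eqref{eq.beta} and the independence of $(\beta^i_n)_i$ from $\mathcal F_n$,
\[
a^i_{n+1}\le\Big(1+\frac CN\Big)a^i_n+\frac C{N^2}\sum_la^l_n,\qquad a^i_0\le C\one_{i=j}.
\]
Summing over $i$ gives $\sum_la^l_n\le C$. Inserting this in the recursion gives the claim.
\end{proof}

We also need bounds valid for all initial values. Let $\mathcal A$ be the event that, for all $i$,
\[
\max_n\beta^i_n\le N^{1/4}\qquad\text{and}\qquad\frac1N\sum_n(\beta^i_n)^2\le1+(T+1)\E[(\beta^1_0)^2].
\]
It depends only on the noise, and it is the whole space for $\Id$. By \eqref{eq.burk}, Markov's inequality and a union bound, $\PP(\mathcal A^c)\le CN^{-2}$. Let $\mathcal T$ be the $\mathcal E_k$-measurable map
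\[
\mathcal T:(\theta^1_0,\dots,\theta^k_0)\mapsto(\theta^1_{n_t},\dots,\theta^k_{n_t}).
\]

\begin{lemma}\label{le.diffeo}
On $\mathcal A$, for all initial values, $|\partial_j\theta^i_n|\le C(\one_{i=j}+1/N)$. There exists $c_0>0$ such that, if $k\le c_0N$ or $k=N$, then on $\mathcal A$ the map $\mathcal T$ is a diffeomorphism of $(\R^D)^k$ with $\|(\mathrm D\mathcal T)^{\pm1}\|\le C$.
\end{lemma}
\begin{proof}
Set $\bar\beta_n^2=\frac1N\sum_l(\beta^l_n)^2$. On $\mathcal A$, by the Cauchy--Schwarz inequality, the sums over $n$ of $\beta^i_n\beta^j_n$, $\beta^i_n\bar\beta_n$ and $\bar\beta_n^2$ are at most $CN$, and each term is at most $\sqrt N$. Since $|\mathbf A^i_n|\le C\beta^i_n\bar\beta_n$, the block diagonal matrix $\mathbf \Pi_n=(I+\mathbf A_{n-1}/N)\cdots(I+\mathbf A_0/N)$ satisfies $\|\mathbf \Pi_n^{\pm1}\|\le C$.

Write the full Jacobian matrix $(\partial_j\theta^i_n)_{i,j}$ as $\mathbf \Pi_n\mathbf M_n$. Then $\mathbf M_0=I$ and
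\[
\mathbf M_{n+1}=(I+\mathbf C_n/N)\mathbf M_n,\qquad \mathbf C_n=\mathbf \Pi_{n+1}^{-1}\mathbf B_n\mathbf \Pi_n,\qquad|\mathbf C^{il}_n|\le C\beta^i_n\beta^l_n/N .
\]
Thus $\|\mathbf C_n\|\le C\bar\beta_n^2$ and $\|\mathbf M_n^{\pm1}\|\le C$. The $j$-th block column $Y_n$ of $\mathbf M_n-I$ satisfies
\[
|Y_{n+1}|\le(1+C\bar\beta_n^2/N)|Y_n|+C\beta^j_n\bar\beta_nN^{-3/2},
\]
so $|Y_n|\le CN^{-1/2}$. It follows that $|Y^i_{n+1}-Y^i_n|\le C\beta^i_n(\beta^j_n+\bar\beta_n)/N^2$, and hence $|Y^i_n|\le C/N$. This proves the first claim.

Let $a$ be a vector supported on the first $k$ blocks. Its image under the full Jacobian matrix has norm at least $c|a|$. The last $N-k$ blocks of this image have norm at most $C\sqrt{k/N}|a|$. So $\|(\mathrm D\mathcal T)^{\pm1}\|\le C$ if $k/N$ is small or if $k=N$. We conclude by Hadamard's theorem: a $\mathcal C^1$ self-map of a Euclidean space whose derivative has a uniformly bounded inverse is a diffeomorphism.
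\end{proof}

\subsubsection{Coupling with the mean-field flow}
Set $X^i_n=X_{n/N}(\theta^i_0)$. To treat positions and derivatives together, we write $\widehat a^i=(a^i,\partial_ia^i)$ for any function $a^i$ of the initial parameters attached to neuron $i$. A vector field $F$ on $\R^D$ is lifted to $F^\sharp(\theta,J)=(F(\theta),\mathrm DF(\theta)J)$. If $u=(\theta,J)$ and $u'=(\theta',J')$ with $|J'|\le C$, then
\begin{equation}\label{eq.lift}
\begin{aligned}
|F^\sharp(u)-F^\sharp(u')|&\le C\|\mathrm DF\|_{\mathcal C^1}|u-u'|,\\
|F^\sharp(u)-F^\sharp(u')-\mathrm DF^\sharp(u')(u-u')|&\le C\|\mathrm DF\|_{\mathcal C^2}|u-u'|^2 .
\end{aligned}
\end{equation}
No bound on $J$ is needed, because $F^\sharp$ is affine in $J$. Introduce
\begin{gather*}
\Delta_n(x)=\langle\Phi(\cdot,x),\nu_n-\bar\mu_{n/N}\rangle,\qquad \mathfrak f_n(\theta)=-\eta\int\nabla_\theta\Phi(\theta,x)\Delta_n(x)\,\pi(\di x,\di y),\\
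\Xi^i_n(\theta)=\frac1N\sum_{j\ne i}(G^{ij}_n-\bar G)(\theta,\theta^j_n),\qquad
\xi^i_n(\theta)=\frac1N\sum_{j\ne i}\big\langle(G^{ij}_n-\bar G)(\theta,\cdot),\bar\mu_{n/N}\big\rangle .
\end{gather*}
The last two fields are centered given $\mathcal F_n$. From \eqref{eq.sgd} and its derivative in $\theta^i_0$,
\begin{equation}\label{eq.rec}
\begin{aligned}
\widehat\theta^i_{n+1}&=\widehat\theta^i_n+\tfrac1N\big(b_{n/N}+\mathfrak f_n+\Xi^i_n\big)^\sharp(\widehat\theta^i_n)+O(N^{-2}),\\
\widehat X^i_{n+1}&=\widehat X^i_n+\tfrac1Nb_{n/N}^\sharp(\widehat X^i_n)+O(N^{-2}).
\end{aligned}
\end{equation}
The first remainder contains the diagonal term $j=i$ and the term $\frac1N\sum_l\mathbf B^{il}_n\partial_i\theta^l_n$, which is $O(N^{-2})$ by Lemma~\ref{le.infl}.

\begin{lemma}\label{le.coupling}
One has $\widehat\theta^i_n-\widehat X^i_n=O(N^{-1/2})$, and $\langle f,\nu_n-\bar\mu_{n/N}\rangle=O(\|f\|_{\mathcal C^1}N^{-1/2})$ for every deterministic $f$. Moreover $\|\mathfrak f_n\|_{\mathcal C^4}=O(N^{-1/2})$, and $(\Xi^i_n)^\sharp(\widehat\theta^i_n)-(\xi^i_n)^\sharp(\widehat X^i_n)$ is a martingale difference of size $O(N^{-1/2})$.
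\end{lemma}
\begin{proof}
Let $a_n=\max_i\|\widehat\theta^i_n-\widehat X^i_n\|_{L^q}$. In $(b_{n/N}+\mathfrak f_n+\Xi^i_n)^\sharp(\widehat\theta^i_n)$, replace $\widehat\theta^i_n$ by $\widehat X^i_n$ and each $\theta^j_n$ by $X^j_n$. By \eqref{eq.beta}, \eqref{eq.lift} and independence, this costs at most $Ca_n$ in $L^q$.

Given the noise and $\theta^i_0$, the $X^j_n$ with $j\ne i$ are i.i.d.\ with law $\bar\mu_{n/N}$. So after the replacement, by \eqref{eq.burk}, the term in $\mathfrak f_n$ is $O(N^{-1/2})$ and the term in $\Xi^i_n$ is $(\xi^i_n)^\sharp(\widehat X^i_n)+O(N^{-1/2})$. The variables $(\xi^i_n)^\sharp(\widehat X^i_n)$ are martingale differences of size $O(1)$. Summing \eqref{eq.rec} therefore gives $a_n\le CN^{-1/2}+\frac CN\sum_{m<n}a_m$, and Gronwall's lemma gives $a_n\le CN^{-1/2}$. The other claims follow from the same replacement and \eqref{eq.burk}.
\end{proof}

\subsubsection{The weak error}
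Let $f\in\mathcal C^\infty_b(\R^D)$, and let $X_{r,r'}$ be the flow of $b$ from time $r$ to time $r'$. Define $(f_r)_{r\le t}$ by the linear Volterra equation
\begin{equation}\label{eq.dual}
f_r(\theta)=f(X_{r,t}(\theta))+\int_r^t\!\!\int\nabla f_{r'}(\theta')\cdot\bar G\big(\theta',X_{r,r'}(\theta)\big)\,\bar\mu_{r'}(\di\theta')\,\di r' .
\end{equation}
Picard iteration gives a unique solution, and $\|f_r\|_{\mathcal C^j}\le C_j\|f\|_{\mathcal C^j}$ for $j\ge1$. It satisfies $f_t=f$ and
\[
\partial_rf_r+b_r\cdot\nabla f_r+\int\nabla f_r(\theta')\cdot\bar G(\theta',\cdot)\,\bar\mu_r(\di\theta')=0 .
\]
In particular, its second derivatives in $(r,\theta)$ are bounded by $C(1+|\theta|^2)$. For a kernel $G$, set
\[
\mathscr B_r(G,\mu)=\iint\nabla f_r(\theta)\cdot G(\theta,\theta')\,\mu(\di\theta)\mu(\di\theta').
\]

\begin{lemma}\label{le.weak}
For each scheme, $|\E\langle f,\mu^N_t-\bar\mu_t\rangle|\le C\|f\|_{\mathcal C^3}/N$. For $\Id$ and $\Mi$,
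\begin{equation}\label{eq.var}
\lim_{N\to\infty}N\,\E\big[\langle f,\mu^N_t-\bar\mu_t\rangle^2\big]=\mathsf v(f):=\Var_{\mu_0}(f_0)+\int_0^t\Var\big(\mathscr B_r(G^{12}_0,\bar\mu_r)\big)\di r .
\end{equation}
\end{lemma}
\begin{proof}
Let $I_n=\langle f_{n/N},\nu_n-\bar\mu_{n/N}\rangle$. We have $\frac{\di}{\di r}\langle f_r,\bar\mu_r\rangle=-\mathscr B_r(\bar G,\bar\mu_r)$, and $\theta^i_n=O(1)$ by Lemma~\ref{le.coupling}. Taylor's formula and the equation for $f_r$ give
\begin{equation}\label{eq.weak}
I_{n+1}-I_n=\frac1N\mathscr B_{n/N}(\bar G,\nu_n-\bar\mu_{n/N})+\frac1Nd_n+O(N^{-2}),
\end{equation}
where $d_n=\frac1N\sum_i\nabla f_{n/N}(\theta^i_n)\cdot\Xi^i_n(\theta^i_n)$ is a martingale difference. By Lemma~\ref{le.coupling},
\[
\mathscr B_{n/N}(\bar G,\nu_n-\bar\mu_{n/N})=-\eta\int\big\langle\nabla f_{n/N}\cdot\nabla_\theta\Phi(\cdot,x),\nu_n-\bar\mu_{n/N}\big\rangle\Delta_n(x)\,\pi(\di x,\di y)=O(1/N).
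\]
Hence $\langle f,\mu^N_t-\bar\mu_t\rangle=I_0+\frac1N\sum_{n<n_t}d_n+O(1/N)$. The first two terms are centered, which proves the first claim.

For $\Id$ and $\Mi$, $G^{ij}_n=G^{12}_n$ for all $i\ne j$. Replacing $\theta^i_n$ by $X^i_n$ as in Lemma~\ref{le.coupling}, we see that $d_n-\mathscr B_{n/N}(G^{12}_n-\bar G,\bar\mu_{n/N})$ is a martingale difference of size $O(N^{-1/2})$. By \eqref{eq.burk} it contributes $O(1/N)$. The remaining terms and $I_0$ are independent and centered, and \eqref{eq.var} follows by Riemann sums.
\end{proof}

\subsubsection{Approximation by a product map}
Fix a smooth compactly supported function $\vartheta$ equal to $1$ near $\operatorname{supp}\mu_0$. To a sequence $e=(e_n)$ of vector fields we associate its linear response $U_n=U_n[e]$, defined by $U_0=0$ and
\[
U_{n+1}=U_n+\frac1N\big[(\mathrm Db_{n/N}\circ X_{n/N})\,U_n+e_n\circ X_{n/N}\big],
\]
and the displacement
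\[
v[e]=\vartheta\,(\mathrm DX_{n_t/N})^{-1}U_{n_t}[e].
\]
For $\widehat U^i_n=(U_n,\mathrm DU_n)(\theta^i_0)$, differentiation gives
\begin{equation}\label{eq.resp}
\widehat U^i_{n+1}=\widehat U^i_n+\frac1N\big[\mathrm Db^\sharp_{n/N}(\widehat X^i_n)\widehat U^i_n+e_n^\sharp(\widehat X^i_n)\big].
\end{equation}
Suppose that $\|e_n\|_{\mathcal C^3}=O(N^{-1/2})$, or that the $e_n$ are independent and centered with $\|e_n\|_{\mathcal C^3}=O(1)$. Then
\begin{equation}\label{eq.vsize}
\|\vartheta U_n[e]\|_{\mathcal C^2}+\|v[e]\|_{\mathcal C^2}=O(N^{-1/2}).
\end{equation}
Indeed, $U_n$ is $1/N$ times a sum of the fields $e_m\circ X_{m/N}$, multiplied by deterministic matrices with bounded derivatives. Its derivatives of order at most three are therefore $O(N^{-1/2})$ at each point, by \eqref{eq.burk} in the second case. The Sobolev embedding $W^{3,q}\subset\mathcal C^2$ for $q>D$ yields \eqref{eq.vsize}.

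\begin{lemma}\label{le.product}
For $1\le k\le N$, there exist $\mathcal E_k$-measurable vector fields $v_1,\dots,v_k$, supported in $\operatorname{supp}\vartheta$, such that $\E v_i(\theta)=0$ for every $\theta$, $\|v_i\|_{\mathcal C^2}=O(N^{-1/2})$, and the remainder
\[
R^i=X_t^{-1}(\theta^i_{n_t})-\theta^i_0-v_i(\theta^i_0)
\]
satisfies $\widehat R^i=O(\sqrt k/N)$.
\end{lemma}
\begin{proof}
Define $\tilde{\mathfrak f}_n$ like $\mathfrak f_n$, with $\Delta_n(x)$ replaced by $\E[\Delta_n(x)|\mathcal E_k]-\E\Delta_n(x)$. Revealing $\theta^1_0,\dots,\theta^k_0$ one at a time writes $\Delta_n(x)-\E[\Delta_n(x)|\mathcal E_k]$ as a sum of $k$ martingale differences. Each is $O(1/N)$ by the resampling bound of Lemma~\ref{le.infl}. Also $|\E\Delta_n(x)|\le C/N$ by Lemma~\ref{le.weak}. Hence
\[
\|\mathfrak f_n-\tilde{\mathfrak f}_n\|_{\mathcal C^4}=O(\sqrt k/N),\qquad\|\tilde{\mathfrak f}_n\|_{\mathcal C^4}=O(N^{-1/2}).
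\]
Take $e_n=\tilde{\mathfrak f}_n+\xi^i_n$ and $v_i=v[e]$. This field is centered and $\mathcal E_k$-measurable, and \eqref{eq.vsize} applies to it by linearity.

We now expand \eqref{eq.rec} around $\widehat X^i_n$, using \eqref{eq.lift} and Lemma~\ref{le.coupling}. Linearizing $b^\sharp_{n/N}$ costs $O(1/N)$. Replacing $\mathfrak f_n^\sharp(\widehat\theta^i_n)$ by $\tilde{\mathfrak f}_n^\sharp(\widehat X^i_n)$ costs $O(\sqrt k/N)$. Replacing $(\Xi^i_n)^\sharp(\widehat\theta^i_n)$ by $(\xi^i_n)^\sharp(\widehat X^i_n)$ costs a martingale difference of size $O(N^{-1/2})$. Subtract \eqref{eq.resp} and sum over the steps. Then $w_n=\widehat\theta^i_n-\widehat X^i_n-\widehat U^i_n$ satisfies
\[
w_n=\frac1N\sum_{m<n}\mathrm Db^\sharp_{m/N}(\widehat X^i_m)w_m+O(\sqrt k/N).
\]
So $w_{n_t}=O(\sqrt k/N)$ by Gronwall's lemma. Finally, $X_t$ and $X_{n_t/N}$ differ by at most $C/N$ in $\mathcal C^2$ on $\operatorname{supp}\vartheta$. The second inequality in \eqref{eq.lift}, applied to $F=X_t^{-1}$, gives the claim.
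\end{proof}

\subsection{Two estimates in Hellinger distance}
Let $\chi=p_0^{1/4}$. Since $\chi\ge0$, Taylor's formula gives Glaeser's inequality $|\nabla\chi|^2\le2\|\nabla^2\chi\|_\infty\chi$. Set $\kappa=C_0\chi^{-1/2}$ on $\{\chi>0\}$. If $C_0$ is large, then $\chi\ge\chi(\theta)/2$ on the ball of radius $1/\kappa(\theta)$ around $\theta$. Consequently
\begin{equation}\label{eq.kappa}
|\nabla\log p_0|\le C\kappa,\qquad\sup_{|h|\le1/\kappa(\theta)}|\nabla^2\log p_0(\theta+h)|\le C\kappa(\theta)^2,\qquad\langle\kappa^8,\mu_0\rangle<\infty .
\end{equation}
The last bound holds because $\kappa^8p_0$ is constant on the bounded set $\{\chi>0\}$. Below, $Q=\mu_0^{\otimes k}$ has density $p$, and $\boldsymbol\theta=(\theta^1_0,\dots,\theta^k_0)$. We write $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm.

\begin{lemma}[Change of variables]\label{le.ramer}
Let $0<\varepsilon\le k^{-1/2}$. Suppose that, on $\mathcal A$, $S=\id+V$ is an $\mathcal E_k$-measurable $\mathcal C^1$-diffeomorphism of $(\R^D)^k$ with $\|(\mathrm DS)^{\pm1}\|\le C$, and that
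\[
\one_{\mathcal A}V_i(\boldsymbol\theta)=O(\varepsilon)\ \ (1\le i\le k),\qquad\one_{\mathcal A}\|\mathrm DV(\boldsymbol\theta)\|_\HS=O(\sqrt k\,\varepsilon).
\]
Then $\E[\one_{\mathcal A}\Hel(S\#Q,Q)^2]\le Ck\varepsilon^2$. Moreover, for every Borel set $A$,
\[
\PP\big(\mathcal A\cap\{S(\boldsymbol\theta)\in A\}\big)\le\frac C{\log(1/Q(A))}+Ck\varepsilon^4 .
\]
\end{lemma}
\begin{proof}
All functions are evaluated at $\boldsymbol\theta$. Let $\mathcal G=\mathcal A\cap\{\kappa(\theta^i_0)|V_i|\le1\text{ for all }i\}$. Markov's inequality of order four and \eqref{eq.kappa} give $\PP(\mathcal A\setminus\mathcal G)\le Ck\varepsilon^4$. Set
\[
\Lambda=\log\frac{p}{(p\circ S)\,|\det\mathrm DS|}\ \text{ on }\mathcal G,\qquad
\delta=\sum_i\nabla\log p_0(\theta^i_0)\cdot V_i+\operatorname{tr}\mathrm DV\ \text{ on }\mathcal A .
\]
The eigenvalues of $\mathrm DS^\top\mathrm DS=I+\mathrm DV+\mathrm DV^\top+\mathrm DV^\top\mathrm DV$ lie in a fixed compact subset of $(0,\infty)$, on which $\log\lambda\ge\lambda-1-C(\lambda-1)^2$. Hence $\log|\det\mathrm DS|\ge\operatorname{tr}\mathrm DV-C\|\mathrm DV\|_\HS^2$. With \eqref{eq.kappa}, this gives on $\mathcal G$
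\[
\Lambda\le-\delta+C\sum_i\kappa(\theta^i_0)^2|V_i|^2+C\|\mathrm DV\|^2_\HS .
\]
Now $p\delta=\operatorname{div}(pV)$, and $pV$ is $\mathcal C^1$ with compact support. So $\E[\delta\one_{\mathcal A}]=0$. Since $\|\delta\one_{\mathcal A}\|_{L^2}\le Ck\varepsilon$, it follows that
\[
|\E[\delta\one_{\mathcal G}]|\le Ck\varepsilon\,(k\varepsilon^4)^{1/2}\le Ck\varepsilon^2,\qquad\text{and hence}\qquad\E[\Lambda\one_{\mathcal G}]\le Ck\varepsilon^2 .
\]
By a change of variables, on $\mathcal A$,
\[
1-\tfrac12\Hel(S\#Q,Q)^2=\int\sqrt{p\,(p\circ S)\,|\det\mathrm DS|}\ \ge\ \E[e^{-\Lambda/2}\one_{\mathcal G}|\mathcal E_k]\ \ge\ \E[(1-\Lambda/2)\one_{\mathcal G}|\mathcal E_k].
\]
Taking expectations proves the first claim.

The same change of variables gives $\E[e^{-\Lambda}\one_{\mathcal G}\one_{S\in A}]\le Q(A)$. With $A$ the whole space, this shows that $\E[\Lambda_-\one_{\mathcal G}]\le1$, and so $\E[\Lambda_+\one_{\mathcal G}]\le C$. Thus $\PP(\mathcal G\cap\{S\in A\})\le e^MQ(A)+C/M$ for all $M>0$. We choose $M=\frac12\log(1/Q(A))$, or let $M\to\infty$ if $Q(A)=0$.
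\end{proof}

For a $\mathcal C^2$ field $v$ supported in $\operatorname{supp}\vartheta$, define a diffeomorphism $\mathcal S_v$ of $\R^D$ by $\mathcal S_v=\id-v$ if $\|v\|_{\mathcal C^2}\le1/2$, and $\mathcal S_v=\id$ otherwise. In both cases $\|\mathcal S_v-\id+v\|_{\mathcal C^2}\le2\|v\|_{\mathcal C^2}^2$. Set $\mu_v=\mathcal S_v^{-1}\#\mu_0$.

\begin{lemma}[Centered displacements]\label{le.mix}
Let $v_1,\dots,v_k$ be random fields as above, not necessarily independent, with $\E v_i(\theta)=0$ for all $\theta$. Then
\[
\Hel\big(\E[\mu_{v_1}\otimes\dots\otimes\mu_{v_k}],Q\big)\le C\sum_{i=1}^k\big(\E\|v_i\|_{\mathcal C^2}^4\big)^{1/2},
\]
where $C$ depends only on $p_0$ and $\vartheta$.
\end{lemma}
\begin{proof}
We may assume that the right-hand side is finite. Write $\|v_i\|=\|v_i\|_{\mathcal C^2}$, and $\|\cdot\|_2$ for the $L^2$ norm under Lebesgue measure. Let $\psi=\chi^2\in\mathcal C^2_c$, and let $\psi_i$ be the square root of the density of $\mu_{v_i}$. If $\|v_i\|\le1/2$, then $\psi_i=(\psi\circ(\id-v_i))\det(I-\mathrm Dv_i)^{1/2}$, and Taylor's formula gives
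\[
\|\psi_i-\psi\|_2\le C\|v_i\|,\qquad\|\psi_i-\psi-a_i\psi\|_2\le C\|v_i\|^2,\qquad a_i=-\tfrac12(\nabla\log p_0\cdot v_i+\operatorname{div}v_i).
\]
These bounds are immediate if $\|v_i\|>1/2$. We have $\langle a_i,\mu_0\rangle=0$ by integration by parts, $\|a_i\|_{L^4(\mu_0)}\le C\|v_i\|$ by \eqref{eq.kappa}, and $\E a_i(\theta)=0$.

Write $\psi_i=c_i\psi+\omega_i$ with $\omega_i\perp\psi$. Then $0\le c_i\le1$, $1-c_i\le1-c_i^2=\|\omega_i\|_2^2\le C\|v_i\|^2$, and $\|\omega_i-a_i\psi\|_2\le C\|v_i\|^2$. Put $\Sigma=\sum_i\|\omega_i\|_2^2$.

Expand $\psi_1\otimes\dots\otimes\psi_k$ into $2^k$ orthogonal terms, indexed by the set of positions carrying a factor $\omega_i$. Their squared norms are the probabilities of the outcomes of independent Bernoulli variables with means $\|\omega_i\|_2^2$. So the terms with at least two factors $\omega_i$ have a sum of norm at most $\Sigma$. In the other terms, replace the products of the $c_j$ by $1$. This costs at most $\Sigma+\min(1,\Sigma)\sqrt\Sigma\le2\Sigma$. With $W(\theta^1,\dots,\theta^k)=\sum_ia_i(\theta^i)$, we obtain
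\[
\psi_1\otimes\dots\otimes\psi_k=\psi^{\otimes k}(1+W)+\mathcal R,\qquad\|\mathcal R\|_2\le C\sum_i\|v_i\|^2 .
\]

At each point, the square root of the density of the mixture is the $L^2(\PP)$ norm of the left-hand side. Since $\E W=0$, it differs from $\psi^{\otimes k}(1+\E W^2)^{1/2}$ by at most $(\E\mathcal R^2)^{1/2}$. The Hellinger distance is therefore at most
\[
\big(\E\|\mathcal R\|_2^2\big)^{1/2}+\|\E W^2\|_{L^2(Q)}\le\big(\E\|\mathcal R\|_2^2\big)^{1/2}+\big(\E\|W\|^4_{L^4(Q)}\big)^{1/2}.
\]
Under $Q$, $W$ is a sum of independent centered variables, so $\|W\|^2_{L^4(Q)}\le C\sum_i\|v_i\|^2$. Minkowski's inequality concludes the proof.
\end{proof}

\subsection{End of the proofs}

\begin{proof}[Proof of Theorem \ref{th.chaos}]
Since $\Hel\le\sqrt2$, we may assume that $k\le c_0N$. With the fields of Lemma~\ref{le.product}, define $S=\id+V$ by
\[
S_i=\mathcal S_{v_i}\circ X_t^{-1}\circ\mathcal T_i,\qquad1\le i\le k.
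\]
By Lemma~\ref{le.diffeo}, on $\mathcal A$ this is a diffeomorphism with $\|(\mathrm DS)^{\pm1}\|\le C$. In the composition of $\mathcal S_{v_i}$ with $\theta^i_0+v_i(\theta^i_0)+R^i$, the terms of first order in $v_i$ cancel. Since $\|v_i\|^2_{\mathcal C^2}=O(1/N)$, we get $V_i=O(\sqrt k/N)$ and $\partial_iV_i=O(\sqrt k/N)$. For $j\ne i$, Lemma~\ref{le.infl} gives $\partial_jV_i=O(1/N)$. Hence $\|\mathrm DV\|_\HS=O(k/N)$, and Lemma~\ref{le.ramer} applies with $\varepsilon=\sqrt k/N$.

Let $P'$ be the conditional law of $(X_t^{-1}(\theta^i_{n_t}))_{i\le k}$ given $\mathcal E_k$, and let $Q'=\mu_{v_1}\otimes\dots\otimes\mu_{v_k}$. The product of the maps $\mathcal S_{v_i}$ sends $P'$ to $S\#Q$ and $Q'$ to $Q$. By convexity,
\[
\Hel(\E P',\E Q')^2\le\E[\one_{\mathcal A}\Hel(S\#Q,Q)^2]+2\PP(\mathcal A^c)\le Ck^2/N^2 .
\]
By Lemma~\ref{le.mix}, $\Hel(\E Q',Q)\le Ck/N$. Finally, applying $X_t$ to each coordinate sends $\E P'$ to $\mathsf P^{N,k}_t$ and $Q$ to $\bar\mu_t^{\otimes k}$.
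\end{proof}

\begin{proof}[Proof of Theorem \ref{th.transfer}]
Take $k=N$ and $S_i=X_t^{-1}\circ\mathcal T_i$. By Lemmas~\ref{le.infl} and~\ref{le.coupling}, $V=S-\id$ satisfies $\widehat V_i=O(N^{-1/2})$ and $\partial_jV_i=O(1/N)$ for $j\ne i$. So $\|\mathrm DV\|_\HS=O(1)$. In view of Lemma~\ref{le.diffeo}, we may apply the second part of Lemma~\ref{le.ramer}, with $\varepsilon=N^{-1/2}$, to the preimage of $A$ under $X_t^{\otimes N}$. It remains to add $\PP(\mathcal A^c)\le CN^{-2}$.
\end{proof}

\section{Proof of Theorem \ref{th.bbb}}\label{app.B}

The Hellinger distance is nondecreasing in $k$, so it suffices to consider $k\le c_0N$ and $k=N$. In this section $\theta^i_n$, $\mathcal T$ and $\mathcal A$ refer to $\BbB$. We write $\mathcal T^\circ$ for the map $\mathcal T$ of the idealized scheme with the same data and the same $(\theta^j_0)_{j>k}$. Note that the conditional expectation of the $\BbB$ kernel $G^{ij}_n$ given $(x_n,y_n)$ is the idealized kernel, including when $i=j$.

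\subsection{Moving the Monte Carlo errors to the initial time}
The leading part of the Monte Carlo error of neuron $i$ is the field
\begin{equation}\label{eq.e}
e^i_n(\theta)=-\eta\big(\langle\Phi(\cdot,x_n),\bar\mu_{n/N}\rangle-y_n\big)\Big[\frac1B\sum_{\ell=1}^B\nabla_\theta\phi(\theta,\mathsf Z^{i,\ell}_n,x_n)-\nabla_\theta\Phi(\theta,x_n)\Big].
\end{equation}
We now set $v_i=v[e^i]$ for $i\le k$, and $v_i=0$ for $i>k$. These fields satisfy \eqref{eq.vsize}. Given the data, they are independent and centered. Let $(\zeta^i_n)$ be the idealized scheme, run with the same data from $\zeta^i_0=\mathcal S_{v_i}^{-1}(\theta^i_0)$. We regard $\zeta^i_n$ as a function of $(\theta^j_0)_j$. By Lemma~\ref{le.diffeo}, $|\partial_j\zeta^i_n|\le C(\one_{i=j}+1/N)$ surely.

\begin{lemma}\label{le.shadow}
For $i\le k$, the difference $E^i=\theta^i_{n_t}-\zeta^i_{n_t}$ satisfies $\widehat E^i=O(1/N)$, and $\partial_jE^i=O(N^{-3/2})$ for $j\ne i$.
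\end{lemma}
\begin{proof}
\emph{Step 1: the two recursions.} For $u=(a^j,J^j)_{j\le N}$, set
\[
F^i_n(u)=\Big(-\eta\nabla K+\frac1N\sum_jG_n(\cdot,a^j)\Big)^\sharp(a^i,J^i).
\]
As in \eqref{eq.rec}, $\widehat\zeta^i_{n+1}=\widehat\zeta^i_n+\frac1NF^i_n(\widehat\zeta_n)+O(N^{-2})$. The recursion for $\widehat\theta^i_n$ has the additional term $\frac1N(\mathfrak m^i_n)^\sharp(\widehat\theta^i_n)$, where
\[
\mathfrak m^i_n=\frac1N\sum_{j\ne i}(G^{ij}_n-G_n)(\cdot,\theta^j_n).
\]
Given $(x_n,y_n)$, $(\mathsf Z^{i,\ell}_n)_\ell$ and $\theta^i_0$, the fields $(G^{ij}_n-G_n)(\cdot,X^j_n)$, $j\ne i$, are i.i.d.\ with mean $e^i_n$. By Lemma~\ref{le.coupling} and \eqref{eq.burk},
\begin{equation}\label{eq.me}
(\mathfrak m^i_n)^\sharp(\widehat\theta^i_n)-(e^i_n)^\sharp(\widehat X^i_n)=O(N^{-1/2}).
\end{equation}
The left-hand side is a martingale difference. Therefore
\[
\widehat\theta^i_n=\widehat\theta^i_0+\frac1N\sum_{m<n}\big[F^i_m(\widehat\theta_m)+(e^i_m)^\sharp(\widehat X^i_m)\big]+O(1/N).
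\]

\emph{Step 2: the bound on $\widehat E^i$.} For $1\le i\le N$, set
\[
Y^i_n=\big(U_n[e^i]-\mathrm DX_{n/N}\,v_i\big)(\theta^i_0),\qquad w^i_n=\widehat\theta^i_n-\widehat\zeta^i_n-\widehat Y^i_n .
\]
Then $\widehat Y^i_n=O(N^{-1/2})$, and $\widehat Y^i_n$ satisfies \eqref{eq.resp} with $e=e^i$, up to $O(N^{-2})$. Also $w^i_0=O(1/N)$, because $\|\mathcal S_v^{-1}-\id-v\|_{\mathcal C^1}\le C\|v\|^2_{\mathcal C^2}$. Hence
\begin{equation}\label{eq.w}
w^i_n=\frac1N\sum_{m<n}\big[F^i_m(\widehat\zeta_m+w_m)-F^i_m(\widehat\zeta_m)\big]+\frac1N\sum_{m<n}\mathfrak r^i_m+O(1/N),
\end{equation}
where
\[
\mathfrak r^i_m=F^i_m(\widehat\theta_m)-F^i_m(\widehat\theta_m-\widehat Y_m)-\mathrm Db^\sharp_{m/N}(\widehat X^i_m)\widehat Y^i_m .
\]
Each coordinate of $\widehat\theta_m$ and of $\widehat\theta_m-\widehat Y_m$ is within $O(N^{-1/2})$ of that of $\widehat X_m$. Set $\xi^\circ_m(\theta)=\langle(G_m-\bar G)(\theta,\cdot),\bar\mu_{m/N}\rangle$. By \eqref{eq.burk}, the derivative of $F^i_m$ in its $i$-th variable at $\widehat X_m$ is $\mathrm D(b_{m/N}+\xi^\circ_m)^\sharp(\widehat X^i_m)+O(N^{-1/2})$. Taylor's formula at $\widehat X_m$ thus gives
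\[
\mathfrak r^i_m=\mathrm D(\xi^\circ_m)^\sharp(\widehat X^i_m)\widehat Y^i_m+\frac1N\sum_{j\ne i}\alpha^{ij}_mY^j_m+O(1/N),
\]
where the $\alpha^{ij}_m$ are bounded functions of the data and of the initial parameters. Given these, the $Y^j_m$ are independent and centered. So the middle term is $O(1/N)$.

We split the first term according to the two parts of $Y^i_m$. The part coming from $U_m[e^i]$ is a martingale difference of size $O(N^{-1/2})$. The other part is a martingale difference of size $O(1)$, applied to the vector $(v_i,\mathrm Dv_i)(\theta^i_0)=O(N^{-1/2})$, which does not depend on $m$. In both cases \eqref{eq.burk} applies, and $\frac1N\sum_{m<n}\mathfrak r^i_m=O(1/N)$.

Since $\partial_i\zeta^i_m$ is bounded, the bracket in \eqref{eq.w} is at most $C|w^i_m|+\frac CN\sum_j|w^j_m|$. Gronwall's lemma, applied to $\max_i\|w^i_n\|_{L^q}$, gives $w^i_n=O(1/N)$. For $i\le k$, the definition of $v_i$ gives $\widehat Y^i_{n_t}=0$. Hence $\widehat E^i=O(1/N)$.

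\emph{Step 3: the off-diagonal derivatives.} Fix $j$. For $i\ne j$, let $L^i_n=N\partial_j\theta^i_n=O(1)$. By \eqref{eq.jac}, $L^i_0=0$ and
\[
L^i_{n+1}=L^i_n+\frac1N\Big[\mathbf A^i_nL^i_n+N\mathbf B^{ij}_n\,\partial_j\theta^j_n+\sum_{l\ne j}\mathbf B^{il}_nL^l_n\Big].
\]
In the bracket, replace the kernels by the idealized ones. The change is a martingale difference of size $O(1)$, so its cumulated effect is $O(N^{-1/2})$. Next, replace every $\theta^l_n$ by $\zeta^l_n$, and $\partial_j\theta^j_n$ by $\partial_j\zeta^j_n$. By Step 2, this changes the bracket by $O(N^{-1/2})$. We have reached the linear recursion satisfied by $N\partial_j\zeta^i_n$, whose coefficients obey the deterministic bounds $|\mathbf A^i_n|\le C$ and $|\mathbf B^{il}_n|\le C/N$. Gronwall's lemma gives $L^i_n-N\partial_j\zeta^i_n=O(N^{-1/2})$.
\end{proof}

\subsection{End of the proof of Theorem \ref{th.bbb}}
Let $\mathcal T'=\mathcal T^\circ\circ(\mathcal S_{v_1}^{-1}\otimes\dots\otimes\mathcal S_{v_k}^{-1})$, so that $E=(E^i)_{i\le k}=\mathcal T-\mathcal T'$. By Lemma~\ref{le.shadow}, $|E|$ and $\|\mathrm DE\|_\HS$ are $O(\sqrt k/N)$. By Lemma~\ref{le.diffeo}, $\mathcal T'$ is a diffeomorphism with $\|(\mathrm D\mathcal T')^{\pm1}\|\le C$. Moreover
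\begin{equation}\label{eq.hs}
\|\mathrm D\mathcal T'(a)-\mathrm D\mathcal T'(a')\|_\HS\le C|a-a'| .
\end{equation}
To see this, move the configuration by $h=(h^l)$ in \eqref{eq.jac}. For the idealized kernels, $\mathbf A^i_n$ changes by at most $C|h^i|+\frac CN\sum_l|h^l|$, and $\mathbf B^{il}_n$ by at most $C(|h^i|+|h^l|)/N$. So $\mathbf A_n+\mathbf B_n$, whose operator norm is bounded, changes by at most $C|h|$ in Hilbert--Schmidt norm. Telescoping the product of the Jacobian matrices proves \eqref{eq.hs} for $\mathcal T^\circ$. It extends to $\mathcal T'$ because the $\mathcal S_{v_i}^{-1}$ have bounded first and second derivatives.

On $\mathcal A$, set $S=(\mathcal T')^{-1}\circ\mathcal T=\id+V$. Then $\|(\mathrm DS)^{\pm1}\|\le C$ and $\mathcal T'\circ S-\mathcal T'=E$, so $|V|\le C|E|$. Also
\[
\mathrm DV=(\mathrm D\mathcal T'\circ S)^{-1}\big[\mathrm DE+\mathrm D\mathcal T'-\mathrm D\mathcal T'\circ S\big],
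\]
so $\one_{\mathcal A}\|\mathrm DV\|_\HS=O(\sqrt k/N)$ by \eqref{eq.hs}. By Lemma~\ref{le.diffeo} applied to a single neuron, $\mathcal T'_i$ is invertible in its $i$-th variable with a $C$-Lipschitz inverse. It is $C/N$-Lipschitz in each other variable. Therefore, on $\mathcal A$,
\[
|V_i|\le C|E^i|+\frac CN\sum_j|V_j|\le C|E^i|+CN^{-1/2}|E|=O(1/N).
\]
Lemma~\ref{le.ramer} with $\varepsilon=1/N$, together with $\PP(\mathcal A^c)\le CN^{-2}$, yields
\begin{equation}\label{eq.half}
\E\big[\Hel(\mathcal T\#Q,\mathcal T'\#Q)^2\big]\le Ck/N^2 .
\end{equation}

Let $\E_{\mathsf Z}$ denote integration over the variables $\mathsf Z$ only. The map $\mathcal T^\circ$ does not depend on them, and the $v_i$ are independent given the data. Hence $\E_{\mathsf Z}[\mathcal T'\#Q]=\mathcal T^\circ\#\bigotimes_i\E_{\mathsf Z}\mu_{v_i}$. We use subadditivity, and then Lemma~\ref{le.mix} for one field at a time, conditionally on the data:
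\[
\E\big[\Hel(\E_{\mathsf Z}[\mathcal T'\#Q],\mathcal T^\circ\#Q)^2\big]\le\sum_{i=1}^k\E\big[\Hel(\E_{\mathsf Z}\mu_{v_i},\mu_0)^2\big]\le C\sum_{i=1}^k\E\|v_i\|^4_{\mathcal C^2}\le\frac{Ck}{N^2}.
\]
With \eqref{eq.half} and convexity, this gives $\E[\Hel(\E_{\mathsf Z}[\mathcal T\#Q],\mathcal T^\circ\#Q)^2]\le Ck/N^2$. These two measures are the conditional laws of the $k$ neurons under $\BbB$ and under $\Id$, given the data and $(\theta^j_0)_{j>k}$. The conditioning variables have the same law in both schemes, so the last expectation is the squared Hellinger distance between the joint laws. Discarding $(\theta^j_0)_{j>k}$ completes the proof.\qed

\section{Proof of Theorem \ref{th.lower}}\label{app.C}

The upper bounds in Hellinger distance allow us to derive lower bounds in total variation from moments.

\begin{lemma}\label{le.lower}
Suppose that $\Hel(P,P')\le C\varepsilon$, and that a function $F$ satisfies $\langle F^4,P+P'\rangle\le C$ and $|\langle F,P-P'\rangle|\ge c\varepsilon$. Then $\TV(P,P')\ge c'\varepsilon$, where $c'>0$ depends only on $c$ and $C$.
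\end{lemma}
\begin{proof}
For any function $h$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq.cs}
|\langle h,P-P'\rangle|\le\Hel(P,P')\big(2\langle h^2,P+P'\rangle\big)^{1/2}.
\end{equation}
With $h=F\one_{|F|>M}$, we get $c\varepsilon\le2M\,\TV(P,P')+C'\varepsilon/M$. It suffices to take $M$ large.
\end{proof}

For $f\in\mathcal C^\infty_b(\R^D)$, let $\bar f=f-\langle f,\bar\mu_t\rangle$ and $\Sigma_k=k^{-1/2}\sum_{i\le k}\bar f(\theta^i_{n_t})$. By \eqref{eq.burk} and Lemma~\ref{le.coupling}, $\Sigma_k=O(1)$ under each scheme. The same holds under $\bar\mu_t^{\otimes k}$, where its second moment is $\Var_{\bar\mu_t}(f)$. By exchangeability,
\[
\E\Sigma_k^2=\E[\bar f(\theta^1_{n_t})^2]+\frac{k-1}{N-1}\Big(\E\Sigma_N^2-\E[\bar f(\theta^1_{n_t})^2]\Big).
\]
So, for $\Id$ and $\Mi$, Lemma~\ref{le.weak} gives, uniformly in $k$ as $N\to\infty$,
\begin{equation}\label{eq.second}
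\E\Sigma_k^2=\Var_{\bar\mu_t}(f)+\frac{k-1}{N-1}\big(\mathsf v(f)-\Var_{\bar\mu_t}(f)+o(1)\big)+O(1/N).
\end{equation}
Put
\[
\mathsf a_r(z)=\langle\phi(\cdot,z,x),\bar\mu_r\rangle-y,\qquad \mathsf c_r(z)=\langle\nabla f_r\cdot\nabla_\theta\phi(\cdot,z,x),\bar\mu_r\rangle .
\]
For $\Mi$, the variable $\mathscr B_r(G^{12}_0,\bar\mu_r)$ in \eqref{eq.var} is $-\eta\,\mathsf a_r(\mathsf Z^1_0)\mathsf c_r(\mathsf Z^2_0)$, with $(x,y)=(x_0,y_0)$. For $\Id$, it is the conditional expectation of this variable given $(x_0,y_0)$.

\medskip\noindent\emph{Proof of Item 1.} By the law of total variance,
\begin{equation}\label{eq.excess}
\mathsf v_\Mi(f)-\mathsf v_\Id(f)\ge\eta^2\int_0^t\!\!\int\langle\mathsf a_r,\gamma\rangle^2\,\Var_\gamma(\mathsf c_r)\,\pi(\di x,\di y)\,\di r .
\end{equation}
Choose $(x_*,y_*)\in\operatorname{supp}\pi$ such that $s(\cdot,x_*)$ is not constant and $\langle\mathsf a_t,\gamma\rangle\ne0$. Choose also $\theta_*=(m_*,\rho_*)\in\operatorname{supp}\bar\mu_t$. A bounded non-constant function has a non-constant gradient. So $\nabla_m\phi(\theta_*,z,x_*)=\nabla_ws(m_*+g(\rho_*)z,x_*)$ takes different values at two points $z$ and $z'$.

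Take $f=\phi(\cdot,z,x_*)-\phi(\cdot,z',x_*)$. At $x=x_*$ we have $\mathsf c_t(z)-\mathsf c_t(z')=\langle|\nabla f|^2,\bar\mu_t\rangle>0$. The integrand in \eqref{eq.excess} is continuous, and it is positive at $(t,x_*,y_*)$. Hence $\mathsf v_\Mi(f)>\mathsf v_\Id(f)$. By \eqref{eq.second}, the two values of $\E\Sigma_k^2$ differ by at least $ck/N$ when $k_0\le k\le N$. By Theorem~\ref{th.chaos}, the two laws are within $Ck/N$ in Hellinger distance. We conclude by Lemma~\ref{le.lower} with $F=\Sigma_k^2$.\qed

\medskip\noindent\emph{Proof of Item 2.} Choose $(x_*,y_*)\in\operatorname{supp}\pi$ with $s(\cdot,x_*)$ non-constant, and let $f=\Phi(\cdot,x_*)$. For each $\rho$, the map $m\mapsto f(m,\rho)$ is a Gaussian convolution of a bounded non-constant function, so it is real-analytic and non-constant. Since $\bar\mu_t$ has a density, $\langle|\nabla f|^2,\bar\mu_t\rangle>0$.

Label noise does not change $\bar\mu$ or $(f_r)$. For both $\Id$ and $\Mi$, it adds $\tau\lambda$ to $\mathsf v(f)$, where $\lambda$ does not depend on $\tau$ and
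\[
\lambda\ge\eta^2\int_0^t\!\!\int\langle\mathsf c_r,\gamma\rangle^2\,\pi(\di x,\di y)\,\di r>0,
\]
again by continuity. Thus $\mathsf v(f)\ne\Var_{\bar\mu_t}(f)$ for all $\tau$ but at most one. The claim for $\Id$ and $\Mi$ follows from \eqref{eq.second}, Theorem~\ref{th.chaos} and Lemma~\ref{le.lower}. The claim for $\BbB$ follows from that for $\Id$ and Theorem~\ref{th.bbb}, after increasing $k_0$.\qed

\medskip\noindent\emph{Proof of Item 3.} We compare the biases of the two schemes, with $I_n$ as in Lemma~\ref{le.weak}. For a configuration $a$ with empirical measure $\nu$, let $h_n(a)$ be the mean of $I_{n+1}-I_n$ for one idealized step from $a$. The expansion \eqref{eq.weak} gives
\[
\Big|h_n(a)-\frac1N\mathscr B_{n/N}(\bar G,\nu-\bar\mu_{n/N})\Big|\le\frac C{N^2}\langle1+|\cdot|^2,\nu\rangle .
\]
Hence $h_n(\theta^1_n,\dots,\theta^N_n)=O(N^{-2})$ under either scheme. By \eqref{eq.cs} and Theorem~\ref{th.bbb} with $k=N$, its two expectations differ by at most $CN^{-5/2}$.

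A $\BbB$ step equals the idealized step plus $1/N$ times an error which is centered given $\mathcal F_n$ and the data. By \eqref{eq.me}, this error is $e^i_n(X^i_n)+O(N^{-1/2})$. Let $\mathsf S_r(\theta)$ be the covariance matrix of \eqref{eq.e}, with $n/N$ replaced by $r$. A second-order Taylor expansion gives, for $\BbB$,
\[
\E[I_{n+1}-I_n]=\E h_n(\theta^1_n,\dots,\theta^N_n)+\frac1{2N^2}\big\langle\operatorname{tr}(\nabla^2f_{n/N}\,\mathsf S_{n/N}),\bar\mu_{n/N}\big\rangle+O(N^{-5/2}).
\]
We sum over $n<n_t$. The term $\langle f,\mu^N_t-\bar\mu_t\rangle-I_{n_t}$ is $O(1/N)$, so its two expectations differ by at most $CN^{-3/2}$, again by \eqref{eq.cs}. Therefore
\[
N\big(\E_\BbB\langle f,\mu^N_t\rangle-\E_\Id\langle f,\mu^N_t\rangle\big)\longrightarrow\frac12\int_0^t\big\langle\operatorname{tr}(\nabla^2f_r\,\mathsf S_r),\bar\mu_r\big\rangle\di r .
\]

Choose $f\in\mathcal C^\infty_b$ equal to $|\theta|^2/2$ near $\operatorname{supp}\mu_0$. By \eqref{eq.dual}, the limit is $\frac t2\langle\operatorname{tr}\mathsf S_0,\mu_0\rangle+o(t)$ as $t\to0$. As seen for Item 1, $\nabla_\theta\phi(\theta,\cdot,x)$ is non-constant whenever $s(\cdot,x)$ is. So the hypothesis at time $0$ gives $\langle\operatorname{tr}\mathsf S_0,\mu_0\rangle>0$. For small $t>0$ and large $N$, the two values of $\E\Sigma_k$ thus differ by at least $c\sqrt k/N$. Theorem~\ref{th.bbb} and Lemma~\ref{le.lower} with $F=\Sigma_k$ complete the proof.\qed

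\end{document}
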